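# An Elementary Convergence Analysis for Nonholonomic Robot Formation with UWB-IO Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article gives a short, self-contained convergence proof for the formation scheme of Ze et al., which uses only ultra-wideband (UWB) ranges and inertial odometry (IO). The setting is noise-free measurements, an acyclic graph rooted at the leader, full-rank recorded data, and a leader with bounded velocities whose turning does not die out. Firstly, an eigenvalue bound shows that the pairwise pose estimator is a contraction. Secondly, local smoothness passes its exponential rate on to the cooperative estimator. Thirdly, a two-line monotonicity lemma, applied to height, heading and horizontal position, shows that each follower's tracking error tends to zero unless its heading converges to the opposite of the leader's. No cascade theorem or stability result for a nominal system is used. Two examples show that this exception, which the original statement omits, does occur, and that mean-square excitation alone is insufficient.

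## I. Introduction

Robots that share neither a positioning system nor a compass must estimate their relative poses before they can hold a formation. Ranges and odometry suffice when the relative motion is rich enough [3], [4]. Ze et al. [1] use concurrent learning [5], [6] to replace sustained relative motion by a rank condition on stored data. They prove convergence of a pairwise estimator, then of a cooperative estimator, and finally of the formation tracking error.

The last result carries the difficulty. Its proof in [1] imports two results from [2]: uniform exponential stability of a nonlinear time-varying nominal system, and a theorem on vanishing perturbations of such systems. Our comments concern the use of these results in [1], not their statements in [2].

Earlier analyses of unicycle tracking fall roughly into three groups. The first designs the feedback so that one energy function decreases, and concludes with Barbalat's lemma [7], [8]. The second treats heading and position as a cascade and invokes stability theorems under persistent excitation (PE) [9], [10]. The third constructs strict Lyapunov functions [11]. The argument of [1] belongs to the second group. Ours is closest to that of Jiang and Nijmeijer [7], although their controller is different and uses the exact state.

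The key observation is that the estimation errors and the heading error are integrable in time, so they cannot prevent the position energy from having a limit. Identifying that limit takes one integration over a time window. The contributions are as follows.

First, the tracking theorem is proved directly, without either result from [2]. The leader's velocities need only be bounded and measurable, and its change of heading over windows of some fixed length must not tend to zero.

Second, both localization theorems of [1] receive short proofs under their original hypotheses. The pairwise contraction factor is the square of the one in [1], and the cooperative estimates converge exponentially.

Third, the tracking theorem is corrected. Read as a statement about all initial conditions, Theorem 3 of [1] is false, because a follower can face opposite to the leader forever. We show that, under the assumptions above, this is the only way to fail, and that unwrapping the heading feedback removes the exception.

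The individual tools are classical. The eigenvalue bound is the usual one for Richardson iteration. Taking the logarithm of an energy is the device behind growth conditions for cascades (see [10]). The use of $x^3$ in place of Barbalat's lemma follows Tao [12], and window arguments are standard in adaptive control [13], [14] (see also [8, Lemma 7.1]). The contribution is their assembly into a complete proof for this closed loop.

Section II sets up the model. Section III recalls the scheme of [1] and states the results. Section IV gives the two examples, and Section V concludes. The theorems are proved in Appendix A.

**Notations:** Horizontal vectors are complex numbers, $\mathrm i$ is the imaginary unit, and $\mathbb C$ is identified with $\mathbb R^2$ inside real vectors. A hat marks an estimate, and a tilde marks the estimate minus the true value. We set $\mathrm{Norm}(\xi)=\xi/|\xi|$ for $\xi\ne0$ and $\mathrm{Norm}(0)=1$. Integrability refers to a half-line $[t_s,\infty)$, and differential relations hold almost everywhere.

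## II. Preliminaries and Problem Formulation

### A. Robot Models

The robots are numbered $0,\dots,N$, and robot $0$ leads. In its odometry frame $\mathcal O_i$, robot $i$ measures its horizontal displacement $a_i\in\mathbb C$, height $h_i$ and heading $\phi_i$. These vanish at $t=0$ and obey

$$
\dot a_i=v_ie^{\mathrm i\phi_i},\qquad \dot h_i=v_{i,z},\qquad \dot\phi_i=w_i. \tag{1}
$$

For planar robots, delete all vertical coordinates below.

### B. UWB Measurement and Communication Topology

Let $(c_{ij},b_{ij})\in\mathbb C\times\mathbb R$ be the initial position of robot $i$ relative to robot $j$, expressed in $\mathcal O_i$. Let the unit complex number $r_{ij}$ be the rotation from $\mathcal O_j$ to $\mathcal O_i$. The range satisfies

$$
d_{ij}^2=|c_{ij}+a_i-r_{ij}a_j|^2+(b_{ij}+h_i-h_j)^2. \tag{2}
$$

Writing $(c_i,b_i,r_i)$ for $(c_{i0},b_{i0},r_{i0})$, a change of frames gives

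$$
c_i=c_{ij}+r_{ij}c_j,\qquad b_i=b_{ij}+b_j,\qquad r_i=r_{ij}r_j. \tag{3}
$$

At the times $t_k=k\Delta t$, robot $i$ obtains the range and odometry of each neighbor $j\in\mathcal N_i$. As in the theorems of [1], measurements are exact and the neighbor graph is acyclic. The leader is the only robot with an empty neighbor set.

### C. Control Objective

Follower $i$ has a desired offset $(p_i^*,h_i^*)\in\mathbb C\times\mathbb R$ from the leader in $\mathcal O_0$. Dropping the index $i$ on the left, define

$$
\begin{aligned}
\zeta=x+\mathrm iy&=e^{-\mathrm i\phi_i}\big(c_i+a_i-r_i(a_0+p_i^*)\big),\\
z&=b_i+h_i-h_0-h_i^*,\\
e^{\mathrm i\theta}&=\bar r_i\,e^{\mathrm i(\phi_i-\phi_0)},
\end{aligned} \tag{4}
$$

with $\theta$ real and continuous. The tracking error of [1] is $\mathbf e_i=(x,y,z,1-\cos\theta,\sin\theta)$, and the goal is $\mathbf e_i\to0$. We use one elementary lemma.

**Lemma 1.** *Let $f\ge0$ be locally absolutely continuous on $[t_s,\infty)$. Suppose $\dot f\le-A+B$, where $A,B\ge0$ are measurable and $B$ is integrable. Then $A$ is integrable, $f$ has a finite limit $f_\infty$, and $f_\infty\le f(t)+\int_t^\infty B$ for every $t\ge t_s$.*

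*Proof.* The function $F(t)=f(t)+\int_t^\infty B$ is nonnegative and satisfies $\dot F\le-A$. Hence $\int A\le F(t_s)$, and $F$ decreases to a limit, which is also the limit of $f$. ∎

## III. Methods

The estimators and the controller (8), (9), (11) are those of [1], written in complex notation.

### A. Problem Formulation of Relative Localization

Fix an edge $(i,j)$ and put

$$
\begin{aligned}
\Theta&=(c_{ij},\;b_{ij},\;\bar r_{ij}c_{ij},\;r_{ij})\in\mathbb R^7,\\
W&=(a_i,\;h_i-h_j,\;-a_j,\;-a_i\bar a_j)\in\mathbb R^7,\\
Y&=\tfrac12\big(d_{ij}^2-|a_i|^2-|a_j|^2-(h_i-h_j)^2\big).
\end{aligned} \tag{5}
$$

Expanding (2) gives $Y=\tfrac12(|c_{ij}|^2+b_{ij}^2)+W^{T}\Theta$. With $\Psi_k=W(t_{k+1})-W(t_k)$, define

$$
\Phi_k=\frac{\Psi_k}{\|\Psi_k\|},\qquad \sigma_k=\frac{Y(t_{k+1})-Y(t_k)}{\|\Psi_k\|}, \tag{6}
$$

taking both to be zero if $\Psi_k=0$. Then

$$
\sigma_k=\Phi_k^T\Theta,\qquad u_k:=\|\Phi_k\|^2\in\{0,1\}. \tag{7}
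$$

This is the regression of [1] with its misprints corrected. In particular, consecutive squared ranges are subtracted.

### B. Relative Localization to Neighboring Robot

The robot stores a finite set $\mathcal M$ of samples, with data matrix $S=\sum_{m\in\mathcal M}\Phi_m\Phi_m^T$. Its estimate is constant between samples and is updated by

$$
\hat\Theta_{k+1}=\hat\Theta_k-\eta_k\sum_{m\in\mathcal M}\Phi_m(\Phi_m^T\hat\Theta_k-\sigma_m)-\eta_k\Phi_k(\Phi_k^T\hat\Theta_k-\sigma_k). \tag{8}
$$

Let $\lambda$ and $L$ be the smallest and largest eigenvalues of $S$. The learning rate printed in [1] is $\eta_k=\lambda/(u_k+L^2)$, while the calculation in its appendix corresponds to $\eta_k=\lambda/(u_k+L)^2$. We allow either.

**Assumption 1.** The matrix $S$ has full rank.

**Theorem 1.** *Under Assumption 1, for any motion of the robots and any initial estimate, every step of (8) satisfies*

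$$
\|\tilde\Theta_{k+1}\|\le q\,\|\tilde\Theta_k\|,\qquad q=1-\frac{\lambda^2}{(1+L)^2}<1.
$$

*Thus the estimation error is globally exponentially stable.*

*Proof.* See Appendix A-A.

**Remark 1.** The factor obtained in [1] is $\sqrt q$. Since Theorem 1 concerns a single step, it also covers a changing record, provided $\lambda/(1+L)$ stays bounded away from zero.

### C. Relative Localization to Leader Robot

Read $\hat c_{ij}$ and $\hat b_{ij}$ from $\hat\Theta$, and obtain $\hat r_{ij}$ by applying $\mathrm{Norm}$ to its last complex entry. Let $\mathcal P_i=\{0\}$ if $0\in\mathcal N_i$, and $\mathcal P_i=\mathcal N_i$ otherwise. Starting from $(\hat c_0,\hat b_0,\hat r_0)=(0,0,1)$, the followers compute

$$
\begin{aligned}
(\hat c_i,\hat b_i)&=\frac1{|\mathcal P_i|}\sum_{j\in\mathcal P_i}\big(\hat c_{ij}+\hat r_{ij}\hat c_j,\;\hat b_{ij}+\hat b_j\big),\\
\hat r_i&=\mathrm{Norm}\Big(\frac1{|\mathcal P_i|}\sum_{j\in\mathcal P_i}\hat r_{ij}\hat r_j\Big).
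\end{aligned} \tag{9}
$$

Substituting these estimates in (4) defines $\hat\zeta=\hat x+\mathrm i\hat y$, $\hat z$ and $\hat\theta$. Subtraction gives

$$
|\tilde\zeta|=|\tilde c_i-\tilde r_i(a_0+p_i^*)|,\qquad \tilde z=\tilde b_i,\qquad |e^{\mathrm i\hat\theta}-e^{\mathrm i\theta}|=|\tilde r_i|. \tag{10}
$$

**Assumption 2.** The leader's inputs $v_0,v_{0,z},w_0$ are bounded and measurable, and every follower knows them.

**Theorem 2.** *Let Assumption 1 hold on every edge. For any initial estimates, $\tilde c_i,\tilde b_i,\tilde r_i$ tend to zero exponentially. If Assumption 2 also holds, so do the three errors in (10).*

*Proof.* See Appendix A-B.

**Remark 2.** The rate matters, because in (10) the rotation error multiplies $a_0$, which may grow linearly in time.

### D. Distributed Formation Tracking Controller

In a first stage the robots follow preset motions and fill their records. From a time $t_s>0$ at which all records are complete, each follower applies

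$$
\begin{aligned}
v_i&=v_0-k_1\hat x+k_2w_0\hat y,\\
v_{i,z}&=v_{0,z}-k_4\hat z,\\
w_i&=w_0-k_3\sin\hat\theta,
\end{aligned} \tag{11}
$$

with $k_1,\dots,k_4>0$. Solutions exist for all time: between samples, the heading equation is globally Lipschitz, and the position equations are affine with locally bounded coefficients.

In [1], $w_0$ is required to be PE, but the term is not defined. We need only the following.

**Assumption 3.** For some $\tau>0$, the integral $\int_t^{t+\tau}w_0$ does not tend to zero as $t\to\infty$.

The integral form of PE [13], [14], which requires $|\int_s^{s+\tau}w_0|\ge\mu>0$ for some $s$ in every window of a fixed length, implies this at once. The mean-square form is

$$
\int_t^{t+T}w_0^2\ge\mu>0\quad\text{for all }t. \tag{12}
$$

It implies Assumption 3 in each of two cases.

- If $w_0$ has constant sign, as mentioned in the proof in [1], then $|\int_t^{t+T}w_0|\ge\mu/\sup|w_0|$.
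- If $w_0$ is uniformly continuous, for instance if $\dot w_0$ is bounded, then every window contains a point where $|w_0|\ge\sqrt{\mu/T}$. From that point $w_0$ keeps its sign and half this size for a fixed time $\tau$.

Section IV-B shows that under (12) alone the tracking conclusion is false.

Let $\rho=\operatorname{dist}(\theta,2\pi\mathbb Z)\in[0,\pi]$ be the size of the heading error.

**Theorem 3.** *Let Assumption 1 hold on every edge, and let Assumptions 2 and 3 hold. Consider the closed loop (1), (8), (9), (11), with arbitrary poses and estimates at $t_s$. For each follower, either $\mathbf e_i\to0$ or $\rho\to\pi$. Moreover, $\mathbf e_i\to0$ if and only if*

$$
\rho(t)+k_3\int_t^\infty|\tilde r_i|<\pi\quad\text{for some }t\ge t_s. \tag{13}
$$

*Proof.* See Appendix A-C.

**Remark 3.** A follower can fail only by remaining, for all $t\ge t_s$, within the exponentially shrinking angle $k_3\int_t^\infty|\tilde r_i|$ of the reversed heading. By Theorem 1 and (15) below, this angle is small at $t_s$ when the edge errors are small. Thus every heading error other than $\pi$ is corrected once the estimates at $t_s$ are accurate enough.

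**Remark 4.** If $\hat r_i(\cdot)$ is regarded as a prescribed signal, as in the perturbation lemma of [1], at most one value of $\theta(t_s)$ modulo $2\pi$ fails. Indeed, by the mean value theorem, the difference $D$ of two solutions tending to $\pi$ satisfies $\dot D=(k_3+o(1))D$, so $D\to0$ forces $D\equiv0$. In the closed loop $\hat r_i$ depends on the trajectory through $\Phi_k$, and we make no claim about the measure of the exceptional set.

The exception disappears if the heading feedback is linear, as in [9].

**Corollary 1.** *At each sample, let $\hat\alpha$ be an argument of $\hat r_i$ nearest to its previous value. Replace $\sin\hat\theta$ in (11) by $\phi_i-\phi_0-\hat\alpha$. Under the assumptions of Theorem 3, $\mathbf e_i\to0$ for all initial poses and estimates.*

*Proof.* See Appendix A-D.

## IV. Analytical Examples

Both examples use one follower, any first stage that yields a full-rank record, and the initial estimate $\hat\Theta=\Theta$. All estimation errors then vanish forever. The record and $t_s$ depend only on odometry, so the true initial relative pose can be chosen to give any desired $\zeta(t_s)$ and $\theta(t_s)$.

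### A. Reversed Heading

Take $\theta(t_s)=\pi$ and $w_0=1$ for $t\ge t_s$. Since $\dot\theta=-k_3\sin\theta$, we have $1-\cos\theta\equiv2$. Every hypothesis of [1, Theorem 3] holds, yet $\mathbf e_i\not\to0$. In particular, the nominal system in its proof is not globally exponentially stable. Such reversed equilibria are familiar in unicycle tracking [8].

### B. Mean-Square Excitation Without Regularity

Take $\theta(t_s)=0$ and put $\kappa=1+k_2$. Then $\theta\equiv0$, and the horizontal error obeys

$$
\dot x=-k_1x+\kappa w_0y,\qquad \dot y=-w_0x. \tag{14}
$$

For $t\ge t_s$ define $x$, $y>0$ and $w_0$ by

$$
x=\frac{\sin t^2}{t},\qquad \kappa y^2=2-x^2+2k_1\int_t^\infty x^2,\qquad w_0=\frac{\dot x+k_1x}{\kappa y}.
$$

Here $|x|\le1$, so $\kappa y^2\ge1$. The first equation of (14) holds by definition, and differentiating $\kappa y^2$ gives the second.

The input $w_0=\sqrt{2/\kappa}\,\cos t^2+o(1)$ is bounded, and $\int_t^{t+1}w_0^2\to1/\kappa$. Hence (12) holds for a sufficiently large $T$. Nevertheless $y\to\sqrt{2/\kappa}\ne0$. This is an instance of the known gap between the mean-square and integral forms of PE [13], [14].

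## V. Conclusion

This article has given an elementary convergence proof for the scheme of [1] under exact measurements, a rooted acyclic graph and Assumptions 1–3. The estimators converge exponentially, and each follower joins the formation unless its heading tends to the reverse of the leader's. That exception is real for the original controller and is removed by unwrapping the heading. Measurement noise and rates for the tracking error are not treated here.

## Appendix A: Theoretical Analysis

### A. Proof of Theorem 1

By (7) and (8), $\tilde\Theta_{k+1}=M_k\tilde\Theta_k$ with $M_k=I-\eta_k(S+\Phi_k\Phi_k^T)$. This matrix is symmetric, and its eigenvalues lie in $[\,1-\eta_k(u_k+L),\;1-\eta_k\lambda\,]$. Since $u_k\in\{0,1\}$, both learning rates satisfy

$$
\frac{\lambda}{(1+L)^2}\le\eta_k\le\frac{L}{u_k+L^2}.
$$

The left inequality gives $1-\eta_k\lambda\le q$. The right one gives

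$$
\eta_k(u_k+L)-1\le\frac{u_k(L-1)}{u_k+L^2}\le\frac1{1+L}\le1-\frac{L^2}{(1+L)^2}\le q.
$$

Hence $\|M_k\|\le q$. ∎

### B. Proof of Theorem 2

The graph is acyclic, so (9) expresses $(\hat c_i,\hat b_i,\hat r_i)$ as a fixed function of the edge estimates, built from finitely many sums, products and normalizations. At the true edge parameters, (3) shows that this function returns $(c_i,b_i,r_i)$ and that every normalization acts on a number of modulus one. The function is therefore smooth near that point.

Let $E$ be the largest of the edge errors $\|\tilde\Theta\|$. It follows that there are constants $C,\varepsilon>0$ with

$$
|\tilde c_i|+|\tilde b_i|+|\tilde r_i|\le CE\quad\text{whenever }E\le\varepsilon. \tag{15}
$$

By Theorem 1, $E$ decays exponentially, which proves the first claim. The second follows from (10), since $|a_0(t)|\le t\sup|v_0|$. ∎

### C. Proof of Theorem 3

By Theorem 2, the errors $\tilde\zeta$, $\tilde z$ and $\tilde r_i$ are bounded and integrable.

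*Step 1: Height.* From $\dot z=-k_4(z+\tilde z)$ we get

$$
\tfrac{d}{dt}|z|\le-k_4|z|+k_4|\tilde z|.
$$

By Lemma 1, $|z|$ is integrable and has a limit. Hence $z\to0$.

*Step 2: Heading.* We have $\dot\theta=-k_3\sin\hat\theta$, and $|\sin\hat\theta-\sin\theta|\le|\tilde r_i|$ by (10). The function $\rho$ is Lipschitz and satisfies

$$
\dot\rho\le-k_3\sin\rho+k_3|\tilde r_i|.
$$

Indeed, where $0<\rho<\pi$, locally $\rho=\pm\theta$ modulo $2\pi$. Where $\rho\in\{0,\pi\}$, it has an extremum, so $\dot\rho=0=\sin\rho$ if the derivative exists.

By Lemma 1, $\sin\rho$ is integrable and $\rho$ converges. The limit is therefore $0$ or $\pi$. Under (13), the last assertion of the lemma excludes $\pi$. Conversely, $\rho\to0$ implies (13) for large $t$.

It remains to show that $\rho\to0$ implies $\zeta\to0$. If $\rho\to0$, then eventually $\rho\le2\sin\rho$, so $\rho$ is integrable. Consequently both

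$$
|1-e^{-\mathrm i\theta}|\le\rho\qquad\text{and}\qquad|w_i-w_0|\le k_3(\rho+|\tilde r_i|) \tag{16}
$$

are bounded and integrable.

*Step 3: The energy has a limit.* Differentiating (4) gives $\dot\zeta=-\mathrm iw_i\zeta+v_i-v_0e^{-\mathrm i\theta}$. With (11) and $\kappa=1+k_2$, this becomes

$$
\dot x=-k_1x+\kappa w_0y+\operatorname{Re}g,\qquad \dot y=-w_0x+\operatorname{Im}g, \tag{17}
$$

where

$$
g=-\mathrm i(w_i-w_0)\zeta+v_0(1-e^{-\mathrm i\theta})-k_1\tilde x+k_2w_0\tilde y.
$$

By (16) and Assumption 2, $|g|\le\gamma(t)(1+|\zeta|)$ for a bounded integrable function $\gamma$.

Put $V=1+x^2+\kappa y^2$. The terms in $w_0$ cancel in $\dot V$, and $|\zeta|+|\zeta|^2\le2V$. Therefore

$$
\frac{d}{dt}\log V\le\frac{-2k_1x^2+2\kappa|\zeta||g|}{V}\le-\frac{2k_1x^2}{V}+4\kappa\gamma.
$$

By Lemma 1, $V$ has a finite limit and $x^2/V$ is integrable. Hence $\zeta$, $g$ and $\dot x$ are bounded, and $x^2$ and $g$ are integrable.

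*Step 4: The position error vanishes.* The derivative $3x^2\dot x$ of $x^3$ is integrable, so $x$ has a limit. This limit is zero because $x^2$ is integrable. Since $V$ converges, so does $y^2$, and by continuity $y$ has a limit $y_\infty$.

Integrating the first equation of (17) over $[t,t+\tau]$ gives

$$
\kappa y_\infty\int_t^{t+\tau}w_0=x(t+\tau)-x(t)+\int_t^{t+\tau}\big(k_1x-\kappa w_0(y-y_\infty)-\operatorname{Re}g\big).
$$

The right side tends to zero, so Assumption 3 forces $y_\infty=0$. Thus $\mathbf e_i\to0$. ∎

### D. Proof of Corollary 1

By Theorem 2 the increments of $\hat\alpha$ decay exponentially, so $\hat\alpha$ converges exponentially to an argument $\alpha$ of $r_i$. Take $\theta=\phi_i-\phi_0-\alpha$ in (4). Then

$$
\dot\theta=w_i-w_0=-k_3(\theta+\alpha-\hat\alpha).
$$

The argument of Step 1 shows that $\theta$ is integrable and tends to zero. Hence $|1-e^{-\mathrm i\theta}|$ and $|w_i-w_0|$ are bounded and integrable. Steps 1, 3 and 4 now apply unchanged. ∎
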